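# Beyond Mixing and Coverage Assumptions: Minimax Guarantees for ε-Greedy Deep Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for Deep Q-Networks (DQN) usually rest on three conditions: Bellman completeness, independent or mixing data, and concentrability. With all three in force, Halgryn et al. (2026) obtained the rate $n^{-s^*/(2s^*+2d^*)}$ under exponential $\tau$-mixing, where $s^*$ is the smoothness and $d^*$ the intrinsic dimension. We show that for an $\epsilon$-greedy agent, completeness with respect to a Hölder class makes the other two conditions unnecessary. Least-squares DQN with uniform replay from one adaptively generated trajectory attains the minimax rate $n^{-s^*/(2s^*+d^*)}$, up to a logarithm. This holds at the visited states, and at the start distribution when episodes restart at random. The key step shows that a smooth transition kernel forces random exploration to cover every policy, for every discount factor. For other reference distributions and stationary data, one step of concentrability suffices and any $\tau$-mixing rate is allowed. Dependence then contributes a dimension-free additive term, which we prove optimal for every polynomial mixing rate.

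## 1 Introduction

Deep Q-learning (Mnih et al., 2015) repeatedly fits a neural network to Bellman targets computed from a replay buffer. The buffer is filled by the agent itself, which acts greedily most of the time and at random otherwise.

The statistical theory treats each fit as a nonparametric regression. Fan et al. (2020) obtain the rate $n^{-s^*/(2s^*+d^*)}$, up to logarithms, for fresh independent samples. Halgryn et al. (2026) allow stationary, exponentially $\tau$-mixing minibatches and obtain the slower rate $n^{-s^*/(2s^*+2d^*)}$. Both assume *concentrability*: the data must cover every distribution that any sequence of policies can reach.

An actual agent changes its policy as it learns, so its trajectory need not be stationary or mixing. Coverage is also in doubt. An $\epsilon$-greedy agent may reproduce $t$ prescribed actions with probability only $(\epsilon/|\mathcal A|)^t$. The resulting bound $(|\mathcal A|/\epsilon)^{t/2}$ on the concentrability coefficients outgrows the discounting once $\gamma>\sqrt{\epsilon/|\mathcal A|}$. We therefore ask:

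> **Can DQN attain the optimal rate on its own data, with neither mixing nor coverage assumed?**

It can. Our contributions are the following.

- We prove the rate $(\log n/n)^{s^*/(2s^*+d^*)}$ without stationarity, mixing, noise independence or concentrability (Theorem 3.3(i)–(ii)). Minibatches are drawn with replacement, and one buffer serves all updates.
- We show that Bellman completeness implies coverage. From every starting point, the discounted occupancy measure of any policy has a density with respect to that of random play, and every moment of this density is finite (Theorem 3.4).
- For stationary trajectories and general reference distributions, we allow any $\tau$-mixing rate and need only the first concentrability coefficient (Theorem 3.3(iii)). A lower bound matches, up to a logarithm, for every polynomial mixing rate (Theorem 3.7).

**Related Work.** Error propagation through concentrability goes back to Munos (2007), and in its $L^2$ form to Farahmand et al. (2010). Antos et al. (2008) and Feng et al. (2023) combine it with $\beta$-mixing data. Haußmann et al. (2026) remove mixing from fitted Q-iteration by martingale arguments. They use fresh batches rather than replay, and they obtain coverage from conditions such as a density floor on states and actions.

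In regression, near-minimax network rates under fast mixing are known (Kengne and Wade, 2024; Alquier and Kengne, 2024), and Deb and Mukherjee (2024) study slow mixing. From Ziemann and Tu (2022) we take the principle that martingale noise confines the role of mixing to a one-sided comparison of norms.

Guarantees for $\epsilon$-greedy exploration with function approximation are given by Dann et al. (2022) and Liu et al. (2022). They concern finite horizons, with worst-case factors exponential in the horizon. The closest precursor of Theorem 3.4 is Dann et al. (2021). For MDPs of finite rank, they use the Cayley–Hamilton theorem to extrapolate policy values from a few uniformly random steps, inside a specially designed policy search. We adapt this idea to kernels of infinite rank, using the determinant construction behind the analytic Fredholm theorem (Reed and Simon, 1980, Theorem VI.14). The outcome is a density bound, so the algorithm needs no extrapolation step.

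**Notation.** We write $[n]=\{1,\dots,n\}$, $[u]_+=\max\{u,0\}$, $\mu(h)=\int h\,d\mu$ and $\|h\|_{p,\mu}=\mu(|h|^p)^{1/p}$. Test functions are bounded and Borel measurable, and nets are taken in the supremum norm. The relation $u\lesssim v$ means $u\le Cv$, where $C$ may change between lines.

## 2 Theoretical framework

### 2.1 Markov decision processes, Bellman updates, and DQN

Consider an MDP with state space $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Put $\mathcal X=\mathcal S\times\mathcal A$. We scale rewards to be bounded by $R_{\max}=1-\gamma$, so that action values lie in $[-1,1]$. For $h:\mathcal X\to\mathbb R$ and a policy $\pi$, define

$$
P^\pi h(x)=\int\sum_a\pi(a\mid s')\,h(s',a)\,P(ds'\mid x),\qquad
Mh(x)=\int\max_a h(s',a)\,P(ds'\mid x).
$$

Let $U$ denote $P^\pi$ for the uniformly random policy. The Bellman operator is $\mathcal TQ=r+\gamma MQ$, its fixed point is $Q^*$, and $Q^\pi=(I-\gamma P^\pi)^{-1}r$.

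**Definition 2.1 (Networks).** Let $\mathcal F(m,w,B)$ be the class of fully connected ReLU networks on $\mathcal S$ with depth $m$, width at most $w$ and parameters bounded by $B$. A *Q-network* is a function $f:\mathcal X\to[-1,1]$ for which each $f(\cdot,a)$ is a ReLU network clipped to $[-1,1]$.

The buffer holds transitions $(X_t,R_t,S_t')$, $t\in[T]$, with $X_t=(S_t,A_t)$. Let $(\mathcal H_t)$ be a filtration for which $X_t$ is $\mathcal H_t$-measurable and $(R_t,S'_t)$ is $\mathcal H_{t+1}$-measurable. That the data come from the MDP means

$$
\mathbb E[R_t\mid\mathcal H_t]=r(X_t),\qquad \mathbb P(S_t'\in\cdot\mid\mathcal H_t)=P(\cdot\mid X_t).\tag{2.1}
$$

The replay distribution is $\sigma_T=T^{-1}\sum_{t\le T}\delta_{X_t}$.

Like Fan et al. (2020) and Halgryn et al. (2026), we model each update as an exact least-squares fit over a class $\mathcal F$ of Q-networks. Update $k$ draws indices $I_1,\dots,I_n$ independently and uniformly from $[T]$ and computes

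$$
\widehat Q_k\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n\Big(f(X_{I_i})-R_{I_i}-\gamma\max_a\widehat Q_{k-1}(S'_{I_i},a)\Big)^2.\tag{2.2}
$$

The output $\pi_K$ is greedy with respect to $\widehat Q_K$; see Appendix A.

### 2.2 Exploration and weak dependence

The trajectory *explores at level* $\epsilon\in(0,1]$ if, almost surely for all $t$,

$$
\mathbb P(X_{t+1}\in\cdot\mid\mathcal H_t)\ge\epsilon\,U(X_t,\cdot).\tag{2.3}
$$

It *restarts from* $\mu$ if, almost surely for all $t$,

$$
\mathbb P(X_{t+1}\in\cdot\mid\mathcal H_t)\ge\epsilon\,\mu.\tag{2.4}
$$

If $S_{t+1}=S'_t$, every $\epsilon_0$-greedy agent satisfies (2.3) with $\epsilon=\epsilon_0$, however its greedy action depends on the past. Suppose instead that an independent coin with probability $p_0\in(0,1)$ ends the episode at each step, and the new state is then drawn from a law $\nu_0$. Both conditions then hold with $\epsilon=\epsilon_0\min\{1-p_0,\,p_0/|\mathcal A|\}$, for every $\mu$ with state marginal $\nu_0$. The law $\nu_0$ may be a point mass.

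We call the trajectory *stationary* if it is a segment of a stationary Markov chain $(X_t)_{t\in\mathbb Z}$ with kernel $P^{\pi_b}$, for a fixed behavior policy $\pi_b$. Denote its marginal law by $\sigma$, and put $\mathrm{dist}((s,a),(s',a'))=\|s-s'\|_\infty+\mathbf 1\{a\ne a'\}$. The $\tau$-coefficients (Dedecker and Prieur, 2005) and the associated remainder are

$$
\tau(m)=\mathbb E\sup_{h\ 1\text{-Lipschitz}}\big|\mathbb E[h(X_m)\mid X_t,\,t\le0]-\sigma(h)\big|,\qquad
\omega_T=\inf_{m\ge1}\Big\{\frac mT+\tau(m)\Big\}.
$$

Exponential mixing gives $\omega_T=O(\log T/T)$, and $\tau(m)=O(m^{-\zeta})$ gives $\omega_T=O(T^{-\zeta/(1+\zeta)})$.

For a reference distribution $\mu$, the concentrability coefficients are

$$
\kappa_q(t)=\sup_{\pi_1,\dots,\pi_t}\Big\|\frac{d(\mu P^{\pi_1}\cdots P^{\pi_t})}{d\sigma}\Big\|_{q,\sigma},\qquad
\phi_{\mu,\sigma}=(1-\gamma)^2\sum_{t\ge1}t\gamma^{t-1}\kappa_2(t),
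$$

with $\kappa_q(t)=\infty$ if a density does not exist. Fan et al. (2020) and Halgryn et al. (2026) assume $\phi_{\mu,\sigma}<\infty$.

## 3 Theoretical results

We use the compositional model of Nagler and Langer (2026). Its Minkowski condition is written in the quantitative form that their approximation theorem requires. A function is *$\beta$-Hölder with radius $H$* if its derivatives of orders $0,\dots,\lfloor\beta\rfloor$ are continuous and bounded by $H$, and those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder continuous with constant $H$.

**Definition 3.1 (Compositional model).** Fix $H>0$, dimensions $D_0=D,D_1,\dots,D_\ell=1$ and pairs $(d_{ij},s_{ij})\in\mathbb N\times[1,\infty)$. The class $\mathcal G_0$ consists of the maps $g_\ell\circ\dots\circ g_1$ on $[0,1]^D$, with $g_i$ valued in $[-H,H]^{D_i}$, such that each component $g_{ij}$ satisfies:

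- **(C)** it depends only on a subset $S_{ij}$ of its coordinates;
- **(S)** it is $s_{ij}$-Hölder with radius $H$;
- **(M)** the projection of $g_{i-1}\circ\dots\circ g_1([0,1]^D)$ onto $S_{ij}$ can be covered by $H\delta^{-d_{ij}}$ balls of radius $\delta$, for all $\delta\le1$.

Let $(d^*,s^*)$ maximize $d_{ij}/s_{ij}$. Since all $s_{ij}\ge1$, the members of $\mathcal G_0$ share a Lipschitz constant.

**Assumption 3.2.**

- **(A1) Compactness:** $\mathcal S=[0,1]^D$ and $\mathcal A$ is finite.
- **(A2) Exploration:** the trajectory satisfies (2.3).
- **(A3) Bellman completeness:** $(\mathcal Tf)(\cdot,a)\in\mathcal G_0$ for every Q-network $f$ and every $a\in\mathcal A$.

Condition (A3) is the completeness condition of Halgryn et al. (2026), stated for networks of all sizes. A rate for a fixed MDP involves networks that grow with $n$ while $\mathcal G_0$ stays fixed, and our proofs use this uniformity. Condition (A2) is not among their assumptions, but it is the $\epsilon$-greedy action rule of their algorithm. Proposition 3.6 does without it.

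Define the target rate $\psi_n$, and choose sufficiently large integers $N,L$ as follows:

$$
\psi_n=\Big(\frac{\log n}{n}\Big)^{\frac{s^*}{2s^*+d^*}},\qquad NL\asymp\Big(\frac n{\log n}\Big)^{\frac{d^*}{2(2s^*+d^*)}}.
$$

For a sufficiently large constant $c$, let $\mathcal F$ be the class of Q-networks built from

$$
\mathcal F_0=\mathcal F\big(c(L+L\sqrt{\log L/\log N}),\ cN,\ N^c\big).
$$

**Theorem 3.3.** *Under Assumption 3.2, the following hold for all $T\ge n\ge n_0$, all $K\ge1$ and every $\widehat Q_0\in\mathcal F$.*

*(i) For an arbitrary trajectory,*

$$
\mathbb E\|Q^*-Q^{\pi_K}\|_{1,\sigma_T}\le C\psi_n+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.
$$

*(ii) If the trajectory restarts from $\mu$, the same bound holds for $\mathbb E\|Q^*-Q^{\pi_K}\|_{1,\mu}$.*

*(iii) If the trajectory is stationary, then for every $\mu$ and every $q\in[2,\infty)$,*

$$
\mathbb E\|Q^*-Q^{\pi_K}\|_{1,\mu}\le C\kappa_q(1)\big(\psi_n+\omega_T^{1-1/q}\big)+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.
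$$

*The constants $C$ and $n_0$ depend only on $\mathcal G_0,|\mathcal A|,\gamma,\epsilon,q$ and the constants in the architecture.*

*Proof.* See Appendix B for (i) and (ii), and Appendix C for (iii). ∎

Parts (i) and (ii) improve the exponent of Halgryn et al. (2026) from $s^*/(2s^*+2d^*)$ to $s^*/(2s^*+d^*)$. They also dispense with that paper's mixing, noise independence and concentrability assumptions, and they cover the evolving behavior policies that it leaves open. The restriction to visited states in (i) cannot simply be dropped, since one trajectory may never enter part of the state space.

In (iii), the minibatch size $n$ governs the nonparametric term and the buffer length $T$ governs the dependence term. A long enough buffer therefore compensates for arbitrarily slow mixing. For $T=n$, $q=2$ and $\tau(m)=O(m^{-\zeta})$, the rate $\psi_n$ is retained whenever $\zeta\ge2s^*/d^*$.

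The theorem rests on the following structural fact, which involves no data.

**Theorem 3.4 (Completeness implies coverage).** *Assume (A1) and (A3), and let $\lambda,\theta\in(0,1)$ and $p\in(1,\infty)$. There is a constant $C=C(\mathcal G_0,|\mathcal A|,\gamma,\lambda,\theta,p)$ such that, for all $h\ge0$, $x\in\mathcal X$, $t\ge0$ and policies $\pi$,*

$$
\max\big\{(I-\lambda P^\pi)^{-1}h(x),\ \lambda^tM^th(x)\big\}\le C\Big(\sum_{j\ge0}\theta^j\,U^j(h^p)(x)\Big)^{1/p}.\tag{3.1}
$$

*For a stationary trajectory satisfying (A2), it follows that $\kappa_q(t)\le C\kappa_q(1)\lambda^{-t}$ for every $q\in[2,\infty)$ and $\lambda\in(0,1)$, where $C$ now depends on $\epsilon$ and $q$ instead of $\theta$ and $p$. Hence $\phi_{\mu,\sigma}<\infty$ whenever $\kappa_2(1)<\infty$, which always holds for $\mu=\sigma$.*

*Proof.* See Appendix B.2. ∎

The point of (3.1) is that $\lambda$ may be close to one while $\theta$ is close to zero. Long runs of any policy are controlled by short runs of random play.

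*Proof sketch for Theorems 3.3 and 3.4.* Completeness makes $P$ Lipschitz in total variation, so every $P^\pi$ is close to an operator of finite rank. Multiplying its resolvent by a determinant gives a function that is analytic on a disc of any prescribed radius $\rho$. Truncating the Taylor series bounds the discounted occupancy measure by a multiple of its first $k$ steps, plus $O(\rho^{-k})$. Random play imitates $k$ steps at cost $|\mathcal A|^k$. Taking $\rho$ large and optimizing over $k$ gives (3.1).

A martingale argument bounds each Bellman residual by $\psi_n$ on the buffer. A second one moves this bound $j$ random steps forward, at a cost of order $(j+1)\epsilon^{-j}$ in the squared norm. The choice $\theta=\epsilon/2$ makes these costs summable.

For (iii), a fixed number of transitions maps all bounded functions into a Lipschitz class of very small entropy. Mixing is applied to that class only, and never to the networks.

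**Corollary 3.5 (Sample complexity).** *In cases (i) and (ii), expected error $\delta$ is reached with $K=O(\log(1/\delta))$ updates and*

$$
T=n=O\big(\delta^{-2-d^*/s^*}\log(1/\delta)\big)
$$

*transitions in total. In case (iii) with $\kappa_q(1)<\infty$ and $\tau(m)=O(m^{-\zeta})$, the same orders of $n$ and $K$ suffice, with $T=O\big(n+\delta^{-\frac{q}{q-1}\cdot\frac{1+\zeta}{\zeta}}\big)$.*

*Proof.* These choices make each term in Theorem 3.3 at most $\delta/3$. ∎

The corresponding order in Halgryn et al. (2026) is $\delta^{-2-2d^*/s^*}$, up to logarithms. The improved exponent also holds with their coverage assumption and their samplers, without exploration.

**Proposition 3.6.** *Assume (A1), (A3) and a stationary trajectory. Let each minibatch consist of $n$ distinct indices chosen independently of the trajectory. Then*

$$
\mathbb E\|Q^*-Q^{\pi_K}\|_{1,\mu}\le C\frac{\phi_{\mu,\sigma}}{(1-\gamma)^2}\big(\psi_n+\omega_n^{1/2}\big)+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.
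$$

*Under exponential $\tau$-mixing, $\omega_n^{1/2}=O(\psi_n)$.*

*Proof.* See Appendix C. ∎

Finally, neither statistical term in Theorem 3.3 can be improved by a power of the sample size.

**Theorem 3.7 (Lower bound).** *Let $|\mathcal A|\ge2$, $q\in[2,\infty)$ and $\zeta,C_\tau>0$. Suppose $d^*\le D$ and $\mathcal G_0$ contains all $s^*$-Hölder functions of the first $d^*$ coordinates with radius $2$. Consider the instances, each consisting of an MDP, a stationary trajectory of the uniformly random policy and a law $\mu$, that satisfy Assumption 3.2, $\tau(m)\le C_\tau m^{-\zeta}$ and $\sup_t\kappa_q(t)\le3|\mathcal A|$. There is $c>0$ such that, for all large $T$ and every policy $\hat\pi$ computed from the whole buffer, some such instance has*

$$
\mathbb E\|Q^*-Q^{\hat\pi}\|_{1,\mu}\ge c\Big(T^{-\frac{s^*}{2s^*+d^*}}+T^{-(1-\frac1q)\frac{\zeta}{1+\zeta}}\Big).
$$

*The first term is also a lower bound in cases (i) and (ii) of Theorem 3.3.*

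*Proof.* See Appendix D. ∎

## 4 Conclusion & limitations

Under Hölder completeness, $\epsilon$-greedy DQN with $n=T$ is minimax optimal in the sample size, up to a logarithm. Temporal dependence carries no dimensionality penalty, and coverage is a consequence of the model.

The optimality concerns the sample size only. The constant in Theorem 3.4, and hence in Theorem 3.3, is uniform over the model but exponential in a covering number of the state space. Our results therefore do not make random exploration efficient on problems such as long combination locks. Proposition 3.6 avoids this constant when $\phi_{\mu,\sigma}$ is known to be moderate.

Theorem 3.4 also shows how strong (A3) is: it forces continuity of $P$ in total variation, which rules out state-dependent deterministic dynamics. As in the analyses we build on, optimization error is ignored.

## Appendix A: DQN algorithm

1. Collect $T$ transitions with an $\epsilon$-greedy rule, which may change arbitrarily over time.
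2. Choose any $\widehat Q_0\in\mathcal F$.
3. For $k=1,\dots,K$, draw $n$ indices uniformly with replacement and solve (2.2).
4. Return a deterministic policy $\pi_K$ that is greedy for $\widehat Q_K$.

Minimizers exist by compactness of $\mathcal F$, and we fix a measurable choice. The proofs bound each residual separately and uniformly in the target network. Theorem 3.3(ii) therefore also holds when updates are interleaved with data collection at deterministic times, each using the most recent $T$ transitions.

## Appendix B: Proofs

Let $e_k=\widehat Q_k-\mathcal T\widehat Q_{k-1}$ and $\mathcal E=\{f-\mathcal Tf':f,f'\in\mathcal F\}$. Every $e\in\mathcal E$ satisfies $|e|\le2$. For $n\ge3$ we have $1/T\le1/n\le\psi_n^2\le1$.

We use the following bounds of Nagler and Langer (2026, Theorems 3.1 and 4.4, and Proposition 3.3 as applied in their Theorem 5.1). For the architecture of Section 3 and large $n$,

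$$
\sup_{g\in\mathcal G_0}\inf_{f\in\mathcal F_0}\|f-g\|_\infty\lesssim\psi_n,\qquad \log\mathcal N(\psi_n^2,\mathcal F_0,\|\cdot\|_\infty)\lesssim n\psi_n^2,\tag{B.1}
$$

where $\mathcal N$ is the covering number. Clipping increases neither covering numbers nor the distance to a $[-1,1]$-valued target. By (A3), every $\mathcal Tf'$ is therefore within $O(\psi_n)$ of $\mathcal F$. Since $\mathcal T$ is a contraction, the classes $\mathcal F$, $\mathcal E$ and $\{|e/2|^p:e\in\mathcal E\}$, for each $p\in[1,2]$, have $O(\psi_n^2)$-nets of log-cardinality $O(n\psi_n^2)$.

### B.1 Error propagation in DQN

The following is a pointwise form of the argument of Munos (2007).

**Lemma B.1.** *On $\mathcal X$,*

$$
0\le Q^*-Q^{\pi_K}\le2\sum_{k=1}^K\ \sum_{t\ge K-k+1}\gamma^tM^t|e_k|+\frac{4\gamma^{K+1}}{1-\gamma}.
$$

*Consequently, for any possibly random probability measure $\nu$,*

$$
\mathbb E\|Q^*-Q^{\pi_K}\|_{1,\nu}\le2\sum_{t\ge1}t\gamma^t\max_{k\le K}\mathbb E\,\nu(M^t|e_k|)+\frac{4\gamma^{K+1}}{(1-\gamma)^2}R_{\max}.\tag{B.2}
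$$

*Proof.* The operator $M$ is monotone, subadditive and positively homogeneous. Iterating $|\widehat Q_k-Q^*|\le|e_k|+\gamma M|\widehat Q_{k-1}-Q^*|$ gives

$$
|\widehat Q_K-Q^*|\le\sum_{k=1}^K\gamma^{K-k}M^{K-k}|e_k|+2\gamma^K.
$$

Greediness gives $\max_aQ^*(s,a)-Q^*(s,\pi_K(s))\le2\max_a|\widehat Q_K-Q^*|(s,a)$. Hence

$$
Q^*-Q^{\pi_K}\le2\gamma M|\widehat Q_K-Q^*|+\gamma M(Q^*-Q^{\pi_K}).
$$

Iterating yields $Q^*-Q^{\pi_K}\le2\sum_{t\ge1}\gamma^tM^t|\widehat Q_K-Q^*|$, and substitution proves the first claim. For (B.2), note that each $t$ occurs for at most $t$ values of $k$, and that $R_{\max}=1-\gamma$. ∎

### B.2 Proof of Theorem 3.4

**Lemma B.2 (Smoothing).** *Under (A1) and (A3) there is $\Lambda=\Lambda(\mathcal G_0,\gamma)$ such that, for every policy $\pi$ and every complex-valued $h$,*

$$
|P^\pi h(x)-P^\pi h(x')|\le\Lambda\|h\|_\infty\,\mathrm{dist}(x,x').
$$

*Proof.* Let $L_{\mathcal G}$ be the common Lipschitz constant of $\mathcal G_0$, and put $\Lambda=\max\{2,2L_{\mathcal G}/\gamma\}$. For a clipped network $v$, set $f(s,a)=v(s)$. Then $\gamma\int v\,dP(\cdot\mid x)=(\mathcal Tf-\mathcal T0)(x)$. If $x$ and $x'$ share their action, (A3) gives

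$$
\Big|\int v\,dP(\cdot\mid x)-\int v\,dP(\cdot\mid x')\Big|\le\Lambda\,\mathrm{dist}(x,x').
$$

If the actions differ, this holds because the left side is at most $2$. Clipped networks are uniformly dense in the continuous functions $\mathcal S\to[-1,1]$. By the Riesz representation theorem, $P(\cdot\mid x)-P(\cdot\mid x')$ has total variation norm at most $\Lambda\,\mathrm{dist}(x,x')$. The claim follows. ∎

**Lemma B.3 (Short horizons dominate).** *Let $\lambda\in(0,1)$, $\rho\ge2$ and $J=|\mathcal A|\lceil2\rho\Lambda\rceil^D$. For every policy $\pi$, every $g:\mathcal X\to[0,1]$ and every $k\ge0$,*

$$
(I-\lambda P^\pi)^{-1}g\le8J\Big(\frac{3\rho}{1-\lambda}\Big)^J\Big[\sum_{j=0}^k(P^\pi)^jg+\rho^{-k}\Big].
$$

*Proof.* Write $\Pi=P^\pi$. Let $\mathbb B$ be the space of bounded measurable complex functions on $\mathcal X$. Both $\mathbb B$ and $\mathbb C^J$ carry the supremum norm.

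*Step 1: finite-rank approximation.* Partition $\mathcal X$ into $J$ cells $C_i$ of diameter at most $1/(2\rho\Lambda)$, and pick $x_i\in C_i$. Define $\Phi:\mathbb C^J\to\mathbb B$ and $\Psi:\mathbb B\to\mathbb C^J$ by

$$
\Phi v=\sum_iv_i\mathbf 1_{C_i},\qquad(\Psi h)_i=\Pi h(x_i).
$$

Both have norm at most one. By Lemma B.2, $E=\Pi-\Phi\Psi$ has norm at most $1/(2\rho)$. Thus $\Theta(z)=(I-zE)^{-1}$ is analytic on $|z|<2\rho$, with $\|\Theta(z)\|\le2$ for $|z|\le\rho$.

*Step 2: clearing the poles.* With $\operatorname{adj}$ denoting the adjugate matrix, define the analytic functions

$$
\Gamma=I_J-z\Psi\Theta\Phi,\qquad\chi=\det\Gamma,\qquad G=\chi\Theta+z\Theta\Phi(\operatorname{adj}\Gamma)\Psi\Theta.
$$

We have $(I-z\Pi)\Theta=I-z\Phi\Psi\Theta$ and $(I-z\Phi\Psi\Theta)\Phi=\Phi\Gamma$. Therefore

$$
(I-z\Pi)G=\chi I-z\chi\Phi\Psi\Theta+z\Phi\Gamma(\operatorname{adj}\Gamma)\Psi\Theta=\chi I.\tag{B.3}
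$$

For $|z|\le\rho$, the absolute row sums of $\Gamma$ are at most $1+2\rho\le3\rho$. A determinant is bounded by the product of the absolute row sums, so $|\chi|\le(3\rho)^J$ and $\|\operatorname{adj}\Gamma\|\le J(3\rho)^{J-1}$. Both $|\chi|$ and $\|G\|$ are then at most $B_0=4J(3\rho)^J$. By Cauchy's estimates, their Taylor coefficients satisfy

$$
|\chi_t|\le B_0\rho^{-t},\qquad\|G_t\|\le B_0\rho^{-t}.\tag{B.4}
$$

*Step 3: the determinant at $z=\lambda$.* Put $\Omega=(I-\lambda\Pi)^{-1}$, and evaluate $\Theta$ and $\Gamma$ at $\lambda$. The resolvent identity $\Omega-\Theta=\lambda\Theta\Phi\Psi\Omega$ gives

$$
\Gamma\,(I_J+\lambda\Psi\Omega\Phi)=I_J+\lambda\Psi(\Omega-\Theta-\lambda\Theta\Phi\Psi\Omega)\Phi=I_J.
$$

Hence $\|\Gamma^{-1}\|\le1+\lambda/(1-\lambda)=1/(1-\lambda)$, and so $|\chi(\lambda)|\ge(1-\lambda)^J$.

*Step 4: truncation.* By (B.3), $G(z)=\chi(z)\sum_jz^j\Pi^j$ for $|z|<1$. Thus $G_t=\sum_{j\le t}\chi_{t-j}\Pi^j$. Use this formula for $t\le k$, and the bound on $\|G_t\|$ for $t>k$. Since $\Pi^jg\ge0$ and $\rho\ge2$, (B.4) gives pointwise

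$$
|\chi(\lambda)|\,\Omega g=|G(\lambda)g|\le\Big(\sum_{i\ge0}|\chi_i|\Big)\sum_{j\le k}\Pi^jg+\sum_{t>k}B_0\rho^{-t}\le2B_0\Big[\sum_{j\le k}\Pi^jg+\rho^{-k}\Big].
$$

Divide by the bound of Step 3. ∎

*Proof of Theorem 3.4.* Fix $x$ and $\pi$, and define the measures

$$
d_x=\sum_{t\ge0}\lambda^t(P^\pi)^t(x,\cdot),\qquad\nu_x=(1-\theta)\sum_{j\ge0}\theta^jU^j(x,\cdot).
$$

Put $b=|\mathcal A|/\theta>1$. Choose an integer $m$ so large that $\beta=m/(m+1)>1/p$ and $\rho=b^m\ge2$. On nonnegative functions, $P^\pi\le|\mathcal A|\,U$. Lemma B.3 therefore gives, for every Borel set $B$ and all $k\ge0$,

$$
d_x(B)\le C\big(b^k\nu_x(B)+\rho^{-k}\big).
$$

Let $u=\nu_x(B)\in[0,1]$. If $u=0$, letting $k\to\infty$ shows $d_x(B)=0$. Otherwise choose $k\ge0$ with $b^{-(k+1)(m+1)}<u\le b^{-k(m+1)}$. Then $b^ku\le u^\beta$ and $\rho^{-k}\le\rho u^\beta$. In both cases $d_x(B)\le C\nu_x(B)^\beta$. By Markov's inequality,

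$$
d_x(h)=\int_0^\infty d_x(h>y)\,dy\le C\int_0^\infty\min\Big\{1,\frac{\|h\|_{p,\nu_x}}{y}\Big\}^{p\beta}dy=\frac{Cp\beta}{p\beta-1}\,\|h\|_{p,\nu_x}.
$$

This bounds the first term in (3.1), uniformly in $x$ and $\pi$.

For the second term, let $W\ge0$ be the fixed point of the contraction $W\mapsto h+\lambda MW$. From $W\ge h$ and $W\ge\lambda MW$ we get $W\ge\lambda^tM^th$. If $\pi$ is greedy for $W$, then $MW=P^\pi W$, so $W=(I-\lambda P^\pi)^{-1}h$. This proves (3.1).

Now let the trajectory be stationary and satisfy (A2), and put $p=q/(q-1)$. Taking expectations in (2.3) gives $\sigma U\le\sigma/\epsilon$. Raise (3.1) to the power $p$, take $\theta=\epsilon/2$ and integrate against $\sigma$. This yields $\|M^{t}h\|_{p,\sigma}\le C\lambda^{-t}\|h\|_{p,\sigma}$. With $\pi$ greedy for $M^{t-1}h$, Hölder's inequality gives, for $t\ge1$,

$$
\mu(M^th)=(\mu P^\pi)(M^{t-1}h)\le C\kappa_q(1)\lambda^{-t}\|h\|_{p,\sigma}.\tag{B.5}
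$$

Since $P^{\pi_1}\cdots P^{\pi_t}h\le M^th$, duality gives the bound on $\kappa_q(t)$. Taking $\lambda=\sqrt\gamma$ shows $\phi_{\mu,\sigma}\lesssim\kappa_2(1)$. Finally, $\sigma P^\pi\le|\mathcal A|\,\sigma U\le(|\mathcal A|/\epsilon)\,\sigma$, so $\kappa_q(1)\le|\mathcal A|/\epsilon$ when $\mu=\sigma$. ∎

### B.3 Regression on an adaptive buffer

We begin with a standard exponential supermartingale bound.

**Lemma B.4.** *For $j\in[J]$, let $(Z_i^j)_i$ be finite sequences adapted to a common filtration, with $|Z_i^j|\le b$. Write $\mathbb E_{i-1}$ for the conditional expectation given the past. For $0<\eta\le1/b$,*

$$
\mathbb E\max_j\Big[\sum_i\big(\mathbb E_{i-1}Z^j_i-Z^j_i-\eta\,\mathbb E_{i-1}(Z^j_i)^2\big)\Big]_+\le\frac{\log(1+J)}\eta.
$$

*Proof.* Let $V_j$ be the sum. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$
\mathbb E_{i-1}e^{-\eta Z_i^j}\le\exp\big(-\eta\,\mathbb E_{i-1}Z_i^j+\eta^2\,\mathbb E_{i-1}(Z_i^j)^2\big).
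$$

Hence $\mathbb Ee^{\eta V_j}\le1$. Jensen's inequality gives $\exp(\eta\,\mathbb E\max_j[V_j]_+)\le1+J$. ∎

For a finite deterministic set of times $I$ and a lag $m\ge1$, put

$$
\sigma_I=\frac1{|I|}\sum_{t\in I}\delta_{X_t},\qquad\nu_{I,m}=\frac1{|I|}\sum_{t\in I}\mathbb P(X_t\in\cdot\mid\mathcal H_{t-m}).
$$

**Lemma B.5 (Lagged comparison).** *Let $(X_t)$ be adapted to $(\mathcal H_t)$. Let $\mathcal K$ be a class of $[0,1]$-valued functions with a $\delta$-net of size $J$, where $\delta\ge0$. Then*

$$
\mathbb E\sup_{h\in\mathcal K}\big[\nu_{I,m}(h)-2\sigma_I(h)\big]_+\le\frac{4m\log(1+J)}{|I|}+3\delta.
$$

*Proof.* We may take the net to be $[0,1]$-valued. Split $I$ into residue classes modulo $m$. Within a class $t_1<t_2<\cdots$, the variable $Z_i=h(X_{t_i})$ is measurable with respect to $\mathcal H_{t_{i+1}-m}$. Lemma B.4 thus applies with $\mathbb E_{i-1}=\mathbb E[\,\cdot\mid\mathcal H_{t_i-m}]$ and $\eta=1/2$. As $Z_i^2\le Z_i$, the maximum over the net of $[\sum_i(\mathbb E_{i-1}Z_i-2Z_i)]_+$ has mean at most $4\log(1+J)$. Sum over the classes and divide by $|I|$. Passing from the net to $\mathcal K$ costs $3\delta$. ∎

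**Proposition B.6 (Residuals on the buffer).** *Under (A1) and (A3), $\mathbb E\,\sigma_T(e_k^2)\lesssim\psi_n^2$ for every $k$. If update $k$ instead uses a deterministic set $I$ of $n$ distinct indices, then $\mathbb E\,\sigma_I(e_k^2)\lesssim\psi_n^2$.*

*Proof.* For $f,f'\in\mathcal F$, put $e=f-\mathcal Tf'$ and

$$
Y_t=R_t+\gamma\max_af'(S_t',a),\qquad\xi_t=Y_t-\mathcal Tf'(X_t).
$$

The excess loss at time $t$ is

$$
\ell_t=(f(X_t)-Y_t)^2-\xi_t^2=e(X_t)^2-2\xi_te(X_t).
$$

Both $|\ell_t|$ and $|2\xi_te(X_t)|$ are at most $4|e(X_t)|\le8$. By (2.1), $\mathbb E[\xi_t\mid\mathcal H_t]=0$. Let $\bar\ell$ and $\hat\ell$ be the averages of $\ell_t$ over the buffer and over the minibatch.

Let $(f,f')$ range over pairs from the net of $\mathcal F$, and apply Lemma B.4 twice with $\eta=1/64$. The first application is to $\pm2\xi_te(X_t)$, $t\in[T]$. The second is to $\pm\ell_{I_i}$, $i\in[n]$, conditionally on the buffer. They give

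$$
\mathbb E\max\big[|\bar\ell-\sigma_T(e^2)|-\tfrac14\sigma_T(e^2)\big]_+\lesssim\frac{n\psi_n^2}T,\qquad
\mathbb E\max\big[|\hat\ell-\bar\ell|-\tfrac14\sigma_T(e^2)\big]_+\lesssim\psi_n^2.
$$

The bracketed quantities are Lipschitz in $(f,f')$ with a universal constant. Since $n\le T$, the variable

$$
\Xi=\sup_{f,f'\in\mathcal F}\big[|\hat\ell(f,f')-\sigma_T(e^2)|-\tfrac12\sigma_T(e^2)\big]_+
$$

satisfies $\mathbb E\,\Xi\lesssim\psi_n^2$. The update minimizes $\hat\ell(\cdot,\widehat Q_{k-1})$, so

$$
\tfrac12\sigma_T(e_k^2)-\Xi\le\hat\ell(\widehat Q_k,\widehat Q_{k-1})\le\tfrac32\inf_{f\in\mathcal F}\|f-\mathcal T\widehat Q_{k-1}\|_\infty^2+\Xi.
$$

Now (B.1) proves the first claim. For a deterministic set $I$, replace the buffer by $I$ and omit the second application of Lemma B.4. ∎

### B.4 Proof of Theorem 3.3(i) and (ii)

Let $\nu=\sigma_T$ in case (i) and $\nu=\mu$ in case (ii). We claim that, for all $j\ge0$ and all $k$,

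$$
\epsilon^j\,\mathbb E\,\nu(U^je_k^2)\le C(j+1)\psi_n^2.\tag{B.6}
$$

This is trivial for $j+1\ge T$, because $e_k^2\le4$ and $T\psi_n^2\ge1$. Let $j+1<T$.

*Case (i).* For $j=0$, the claim is Proposition B.6. For $j\ge1$, iterating (2.3) gives

$$
\mathbb P(X_t\in\cdot\mid\mathcal H_{t-j})\ge\epsilon^jU^j(X_{t-j},\cdot).
$$

This is an inequality between measures, so it applies to the data-dependent function $e_k^2$. With $I=\{j+1,\dots,T\}$,

$$
\epsilon^j\sigma_T(U^je_k^2)\le\frac{|I|}T\nu_{I,j}(e_k^2)+\frac{4j}T\le2\sigma_T(e_k^2)+\frac{|I|}T\sup_{e\in\mathcal E}\big[\nu_{I,j}(e^2)-2\sigma_I(e^2)\big]_++\frac{4j}T.
$$

By Lemma B.5 for the class $\{e^2/4:e\in\mathcal E\}$, the middle term has mean $O(jn\psi_n^2/T+\psi_n^2)$. Proposition B.6 now gives (B.6).

*Case (ii).* One use of (2.4) and $j$ uses of (2.3) give $\mathbb P(X_t\in\cdot\mid\mathcal H_{t-j-1})\ge\epsilon^{j+1}\mu U^j$. With $I=\{j+2,\dots,T\}$,

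$$
\epsilon^{j+1}\mu(U^je_k^2)\le\frac{|I|}T\nu_{I,j+1}(e_k^2)+\frac{4(j+1)}T.
$$

The same argument at lag $j+1$ gives (B.6).

*Conclusion.* Apply (3.1) to $h=|e_k|$ with $p=2$, $\theta=\epsilon/2$ and $\lambda=\sqrt\gamma$. By Jensen's inequality and (B.6),

$$
\mathbb E\,\nu(M^t|e_k|)\le C\gamma^{-t/2}\Big(\sum_{j\ge0}2^{-j}(j+1)\psi_n^2\Big)^{1/2}\lesssim\gamma^{-t/2}\psi_n.
$$

Insert this into (B.2) and use $\sum_tt\gamma^{t/2}<\infty$. ∎

## Appendix C: Dependence analysis

Here the trajectory is stationary and $\Pi=P^{\pi_b}$. We apply Lemma B.5 with the filtration generated by $(X_t)_{t\in\mathbb Z}$. In the next bound, the mixing lag does not multiply the entropy $\log J$.

**Proposition C.1.** *Assume (A1) and (A3). Let $\mathcal K$ be a class of $[0,1]$-valued functions with a $\delta$-net of size $J$, and let $I\subset\mathbb Z$ be finite and deterministic. Then*

$$
\mathbb E\sup_{h\in\mathcal K}\big[\sigma(h)-16\sigma_I(h)\big]_+\lesssim\frac{\log(1+J)}{|I|}+\delta+\omega_{|I|}.
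$$

*Proof. Step 1: repeated smoothing.* This step is the multiplicativity of entropy numbers (Carl and Stephani, 1990). Let $\mathbb B_1$ be the set of real functions bounded by one. By Lemma B.2, the members of $\Pi\mathbb B_1$ are $\Lambda$-Lipschitz. Rounding them on a grid gives, for each $u\in(0,1]$, a set $\mathcal V_u$ with

$$
\Pi\mathbb B_1\subset\mathcal V_u+u\mathbb B_1,\qquad\log|\mathcal V_u|\lesssim u^{-(D+1)}.
$$

By induction, $\Pi^k\mathbb B_1\subset\sum_{i<k}u^i\,\Pi^{k-1-i}\mathcal V_u+u^k\mathbb B_1$. Take $k_0=2(D+1)$ and $u=v^{1/k_0}$. It follows that

$$
\mathcal L=\{\Pi^{k_0}h:0\le h\le1\}
$$

has a $v$-net of log-cardinality $O(v^{-1/2})$ for every $v\in(0,1]$. Its members are $[0,1]$-valued and $\Lambda$-Lipschitz.

*Step 2: level sets.* For $g\in\mathcal L$ and $j\ge1$, let $g_j$ be a net point within $2^{-j-2}$ of $g$, and put $B_j=\{g_j\ge3\cdot2^{-j-2}\}$. Then $\{g\ge2^{-j}\}\subset B_j\subset\{g\ge2^{-j-1}\}$. Summing geometric series gives

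$$
g\le\sum_{j\ge1}2^{-j}\mathbf 1_{B_j}\le4g.
$$

As $g$ varies, $B_j$ ranges over a fixed family of at most $\exp(C2^{j/2})$ sets. Put $I'=I-k_0$ and fix $m\ge1$. By Lemma B.5, every set $B$ in this family satisfies $\nu_{I',m}(B)\le2\sigma_{I'}(B)+\Delta_j$, where $\Delta_j\ge0$ and $\mathbb E\Delta_j\lesssim m2^{j/2}/|I|$. Hence, for all $g\in\mathcal L$,

$$
\nu_{I',m}(g)\le8\sigma_{I'}(g)+\Delta,\qquad\Delta=\sum_j2^{-j}\Delta_j,\qquad\mathbb E\Delta\lesssim\frac m{|I|}.
$$

*Step 3: mixing.* By the definition of $\tau$, the variable $\Delta'=\sup_{g\in\mathcal L}|\sigma(g)-\nu_{I',m}(g)|$ satisfies $\mathbb E\Delta'\le\Lambda\tau(m)$.

*Step 4: return to $\mathcal K$.* For $h\in\mathcal K$, put $g=\Pi^{k_0}h$. Stationarity gives $\sigma(g)=\sigma(h)$, and the Markov property gives $\sigma_{I'}(g)=\nu_{I,k_0}(h)$. By Lemma B.5 at the fixed lag $k_0$, all $h\in\mathcal K$ satisfy $\nu_{I,k_0}(h)\le2\sigma_I(h)+\Delta''$, where $\Delta''\ge0$ and $\mathbb E\Delta''\le4k_0\log(1+J)/|I|+3\delta$. Altogether,

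$$
\sigma(h)\le16\sigma_I(h)+8\Delta''+\Delta+\Delta'\qquad\text{for all }h\in\mathcal K.
$$

Take expectations and minimize over $m$. ∎

*Proof of Theorem 3.3(iii).* Let $p=q/(q-1)\in(1,2]$. Apply Proposition C.1 to $\{|e/2|^p:e\in\mathcal E\}$ with $I=[T]$. Together with Jensen's inequality and Proposition B.6, this gives

$$
\mathbb E\,\sigma(|e_k|^p)\lesssim\big(\mathbb E\,\sigma_T(e_k^2)\big)^{p/2}+\psi_n^2+\omega_T\lesssim\psi_n^p+\omega_T.
$$

Hence $\mathbb E\|e_k\|_{p,\sigma}\lesssim\psi_n+\omega_T^{1-1/q}$. Combine this with (B.5) for $\lambda=\sqrt\gamma$, and insert the result into (B.2). ∎

*Proof of Proposition 3.6.* Condition on the index set $I$ of update $k$. Propositions B.6 and C.1 do not use (A2), and they give $\mathbb E\|e_k\|_{2,\sigma}\lesssim\psi_n+\omega_n^{1/2}$. Choosing greedy policies by backward induction shows $M^th=P^{\pi_1}\cdots P^{\pi_t}h$ for suitable $\pi_1,\dots,\pi_t$. Therefore $\mu(M^t|e_k|)\le\kappa_2(t)\|e_k\|_{2,\sigma}$. The claim follows from (B.2) and the definition of $\phi_{\mu,\sigma}$. ∎

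**Remark C.2 (Abstract minibatches).** Suppose that a minibatch is known only to be stationary, to be exponentially $\tau$-mixing and to satisfy (2.1). Suppose also that completeness holds just for the class $\mathcal F$ in use. The exponent still improves.

Take $L$ constant, so that the functions $e^2$, $e\in\mathcal E$, have Lipschitz constants at most $n^C$. At a suitable lag $m\asymp\log n$, replacing $\sigma$ by $\nu_{I,m}$ with $I=\{m+1,\dots,n\}$ costs at most $n^C\tau(m)\le1/n$ in expectation, uniformly over these functions. Lemma B.5 and Proposition B.6 then give $\mathbb E\|e_k\|_{2,\sigma}^2=O(\psi_n^2\log n)$. So Proposition 3.6 holds with $\psi_n\sqrt{\log n}$ in place of $\psi_n+\omega_n^{1/2}$, and with a constant depending on the mixing parameters.

## Appendix D: Lower bounds

*Proof of Theorem 3.7.* It suffices to obtain each term from a separate family of instances. Fix $a_0\in\mathcal A$, and put $\iota(a_0)=1$ and $\iota(a)=-1$ otherwise. Actions are uniformly random, so (A2) holds with $\epsilon=1$.

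*The nonparametric term.* This is Assouad's construction (Tsybakov, 2009, Chapter 2). Let $\nu$ be uniform on $[0,1]^D$, let $P(\cdot\mid x)=\nu$, and let $\mu=\sigma=\nu\otimes\mathrm{Unif}(\mathcal A)$. The $X_t$ are independent, so $\tau\equiv0$ and (2.4) holds. Also $\kappa_q(t)\le|\mathcal A|$.

Put $m=\lceil T^{1/(2s^*+d^*)}\rceil$. Let $\varphi$ be a smooth $[0,1]$-valued function supported in $(0,1)^{d^*}$ and equal to one on $[1/4,3/4]^{d^*}$. For signs $v_j$ indexed by $j\in\{0,\dots,m-1\}^{d^*}$, let the rewards take the values $\pm R_{\max}$ with mean

$$
r_v(s,a)=c_0m^{-s^*}\iota(a)\sum_jv_j\,\varphi\big(m(s_1,\dots,s_{d^*})-j\big).
$$

Each $\mathcal Tf$ equals $r_v$ plus a constant in $[-1,1]$, so (A3) holds for small $c_0$. For every policy $\pi$, the function $Q^*-Q^\pi$ is the constant

$$
\frac\gamma{1-\gamma}\int\Big(\max_ar_v(s,a)-\sum_a\pi(a\mid s)\,r_v(s,a)\Big)\nu(ds).
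$$

In particular, the losses under $\mu$ and under $\sigma_T$ agree.

Flipping one sign $v_j$ changes the law of the buffer by Kullback–Leibler divergence at most $CTm^{-d^*}c_0^2m^{-2s^*}\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$.

Consider a state where the $j$-th bump equals one. The optimal action sets under the two signs are complementary. Averaged over $v$, the policy $\hat\pi$ therefore errs there with probability at least $1/4$, and each error costs $2c_0m^{-s^*}$. These states have total $\nu$-measure at least $2^{-d^*}$. The average expected loss is thus at least $cm^{-s^*}$, which gives the first term.

*The dependence term.* Put $p=q/(q-1)$ and $u=(1,0,\dots,0)\in\mathcal S$, and set

$$
w=c_1T^{-\zeta/(1+\zeta)},\qquad\eta=\frac1{4Tw},\qquad\nu=(1-w)\delta_0+w\delta_u.
$$

For large $T$, we have $w\le1/4$ and $\eta\le1/2$. Consider two MDPs, indexed by $v=\pm1$, with a common kernel and deterministic rewards:

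$$
P(\cdot\mid s,a)=(1-\eta)\big[(1-s_1)\delta_0+s_1\delta_u\big]+\eta\nu,\qquad r_v(s,a)=vR_{\max}\,s_1\,\iota(a).
$$

Each $(\mathcal Tf)(\cdot,a)$ is affine in $s_1$ with values in $[-1,1]$, so (A3) holds. The stationary law is $\sigma=\nu\otimes\mathrm{Unif}(\mathcal A)$. Given the past, $S_{t+m}$ has law $\nu+(1-\eta)^m(\delta_{S_t}-\nu)$. Using $e^{-y}\le(\zeta/y)^\zeta$, we obtain for small $c_1$

$$
\tau(m)\le2w(1-\eta)^m\le2w\Big(\frac{\zeta}{\eta m}\Big)^\zeta=2(4\zeta)^\zeta c_1^{1+\zeta}m^{-\zeta}\le C_\tau m^{-\zeta}.
$$

Let $\mu$ have uniform actions and put mass $w^{1/p}$ on the state $u$ and the rest on $0$. After any number of steps, the mass of $u$ lies in $[w,w^{1/p}]$. The density in $\kappa_q(t)$ is therefore at most $|\mathcal A|w^{-1/q}$ at $u$ and at most $4|\mathcal A|/3$ at $0$. Hence $\kappa_q(t)\le3|\mathcal A|$.

The event $S_1=\dots=S_{T+1}=0$ has probability at least $1-w-T\eta w\ge1/2$. On it all rewards vanish, and the buffer has the same law under both MDPs. The optimal action sets at $u$ are complementary. For one of the two signs, the probability $\hat p$ that $\hat\pi$ plays a suboptimal action at $u$ therefore satisfies $\mathbb E\hat p\ge1/4$.

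The dynamics ignore the action, and the chain stays at $u$ with probability at least $1-\eta$. Thus $(Q^*-Q^{\hat\pi})(u,a)\ge2\gamma(1-\eta)R_{\max}\,\hat p$ for every $a$, and

$$
\mathbb E\|Q^*-Q^{\hat\pi}\|_{1,\mu}\ge\frac{\gamma R_{\max}}4\,w^{1/p}=c\,T^{-(1-\frac1q)\frac\zeta{1+\zeta}}.
$$

This gives the second term. ∎
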